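# Relating Unclocked Boltzmann Machines to Circuit Size and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—*It is shown that unclocked symmetric Boltzmann machines of polynomial size, in which signals travel without delay, recognize every language that has polynomial-size circuits. From a prescribed initial state they need only constant time. The same languages are recognized at thermal equilibrium by machines with weak connections and convex energy, which reach equilibrium in logarithmic time from every initial state, whatever their thresholds and whichever processors are clamped. Hence even these machines cannot be simulated by threshold circuits of polynomial size and polylogarithmic depth, unless all polynomial-size circuits can. For convex machines of quasi-polynomial size, fan-in (not counting inputs) is polynomially equivalent to circuit depth, up to polylogarithmic factors.*

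**Keywords**—Asynchronous computation, Boltzmann machine, Circuit depth, Convex energy, Glauber dynamics, Ising model, Parallel sampling, Threshold circuit.

## 1. INTRODUCTION

A central hope of connectionist research is that many simple processors, left to settle together, can do quickly what a conventional computer does slowly. The Boltzmann machine of Ackley, Hinton, and Sejnowski (1985) makes this hope precise. Its connections are symmetric, its processors update themselves at random moments, and its answer is read at thermal equilibrium.

Parberry and Schnitger (1989) showed that a *clocked* Boltzmann machine can be replaced by a threshold circuit whose depth is proportional to its running time and whose size is polynomially larger. They listed the clock among their assumptions. The question remains whether the original machine, which has no clock, is also just a shallow circuit whenever it settles quickly.

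Later work found symmetric threshold networks with small weights to be as powerful as polynomial-size circuits when given polynomial time (Orponen, 1996), and showed how asynchronous networks can simulate synchronous ones (Orponen, 1997). The question of speed has returned in the theory of sampling, where the unclocked machine is called the continuous-time Glauber dynamics of an Ising model. Liu and Yin (2022) ask whether such dynamics can be simulated efficiently in parallel. Following Feng, Hayes, and Yin (2021), they give a simulation when the matrix of influences between processors has bounded norm. Chen, Liu, Yin, and Zhang (2025) sample in polylogarithmic depth when the interaction matrix has small spectral width (see also Anari, Das, & Haqi, 2026; Lee, 2023). In the other direction, following the dynamics is P-complete at zero temperature (Moore, 1997), or when the random choices are prescribed (Machta & Greenlaw, 1996). These hardness results do not exclude a fast parallel sampler for a machine that settles quickly.

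It will be shown here that the clock is essential. One unit of time will be the period in which each processor is updated once on average. There are three results.

1. Every circuit can be simulated in constant time by an unclocked symmetric machine of polynomial size, started with its non-input processors inactive (Theorem 1).
2. Every circuit can be simulated *at equilibrium* by a *convex* machine of polynomial size (Theorem 2). A convex machine with $N$ processors settles in time $O(\log N)$ under all thresholds, clampings and initial states. It satisfies the variance and entropy inequalities of $N$ independent bits to within a factor $1+o(1)$.
3. A circuit of size $S$ and depth $D$ can be simulated by a convex machine in which each non-input processor has only $(D\log S)^{O(1)}$ non-input neighbors, provided size $S^{O(\log(D\log S))}$ is allowed (Theorem 3). Conversely, convex machines with small fan-in have shallow circuits.

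The first result is elementary, and depends on a cold machine and a chosen initial state. The second is the main one. It implies that sampling an explicitly given Ising model is P-hard even when the usual certificates of rapid mixing hold, with nearly ideal constants, in every external field. This conclusion applies to every sampler, whether or not it follows the dynamics. The third identifies fan-in as the resource that corresponds to depth once the clock is gone.

The rest of the paper is arranged as follows. Sections 2 and 3 define the machines and their computations. Section 4 gives the constant-time construction. Section 5 shows that convex machines settle quickly. Section 6 proves an inequality about faults in circuits, from which Section 7 builds the convex machine. Section 8 reduces the fan-in, and Section 9 draws the consequences for threshold circuits.

## 2. THE UNCLOCKED BOLTZMANN MACHINE

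A finite machine consists of:

1. A set of $n$ *input processors*, which are clamped to the input $x\in\{0,1\}^n$.
2. A set of $N$ further processors, one of which is the *output processor*.
3. Integer *weights* $w_{uv}=w_{vu}$, with $w_{vv}=0$.
4. Integer *thresholds* $h_v$.
5. A fixed positive integer *temperature* $\tau$.

Write $s_v=1$ if $v$ is active and $s_v=0$ otherwise. The *field* at $v$ is

$$\varphi_v(s)=\frac1\tau\Big(\sum_u w_{uv}s_u-h_v\Big).$$

Each non-input processor is updated at the times of its own independent Poisson process of rate one. When updated it becomes active with probability $\sigma(\varphi_v(s))$, where $\sigma(t)=1/(1+e^{-t})$, and inactive otherwise. Its new state is visible to its neighbors at once. The law of the state tends to the *equilibrium distribution* $\pi(s)\propto e^{-H(s)}$, where the *energy* is

$$H(s)=\frac1\tau\Big(\sum_v h_vs_v-\sum_{u<v}w_{uv}s_us_v\Big).$$

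The *size* $Z$ is the sum of $n$, $N$, $\tau$ and the absolute values of all weights and thresholds. A machine of polynomial size therefore has small weights. The *fan-in* $\Delta$ is the largest number of non-input neighbors of a non-input processor. Connections to the inputs are not counted, since they merely shift thresholds.

A *circuit* will mean an acyclic network of arbitrary two-input Boolean gates, one of which is the output. Its size $S\ge4$ counts both inputs and gates, which together are its *nodes*. P/poly is the class of languages with circuits of polynomial size. NC/poly is the subclass in which the depth is also polylogarithmic. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

## 3. CONVEXITY AND LANGUAGE RECOGNITION

For a fixed input, the energy can be written as

$$H(s)=\tfrac12 s^{\mathsf T}Qs+c\cdot s+\text{constant},\qquad s\in\{0,1\}^N,$$

where $Q_{uv}=-w_{uv}/\tau$ for $u\ne v$. The diagonal of $Q$ may be chosen freely, because $s_v^2=s_v$. Any energy can be made convex by a large diagonal, so convexity is meaningful only if the diagonal is small. A machine will be called *convex* if $Q$ can be chosen positive semidefinite with

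$$\varepsilon:=\max_v\Big(Q_{vv}+\sum_{u\ne v}Q_{uv}^2\Big)\le\frac1{(2+\ln N)^2}.\tag{1}$$

This condition does not involve the thresholds or the input. It survives the clamping of further processors, which replaces $Q$ by a principal submatrix.

A machine *computes a Boolean function in time* $T$ if, for every input, when it is started with all non-input processors inactive, its output at time $T$ is correct with probability at least $2/3$. It *computes the function at equilibrium* if, for every input, its output is correct with probability at least $3/4$ under $\pi$. A family of machines, one for each $n$, *recognizes* a language in either sense if its members compute the characteristic function.

## 4. REMOVAL OF THE CLOCK

Among $M$ unclocked processors, the first to be updated waits only about $1/M$ units of time. This already allows a deep circuit to be evaluated quickly.

**Theorem 1:** The function computed by a circuit of size $S$ is computed in time 4 by an unclocked machine of size $S^{O(1)}$.

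**Proof:** For each gate $g$ and each pair $\alpha\in\{0,1\}^2$ take $M=10S$ processors of *type* $(g,\alpha)$. Their *value* is the output of $g$ on the arguments $\alpha$. Each has threshold 3. For $i=1,2$, if the $i$th argument of $g$ is a gate, join each of them by weight 2 to every processor of that gate with value $\alpha_i$. If the argument is an input, adjust a weight and the threshold so that 2 is contributed exactly when the input equals $\alpha_i$. Parallel weights are added.

Join any two processors of the same gate by weight $-(4S+4)$. The output processor has threshold 1, and is joined by weight 2 to the processors of the output gate with value 1. Finally multiply all weights and thresholds by $b=\lceil\ln(400N)\rceil$, and take $\tau=1$.

Call a gate *finished* if one of its processors is active, and regard inputs as finished. Call a state *legal* if each finished gate has finished arguments and exactly one active processor, whose type is correct, and if the output processor is active only when the output gate is finished with value 1. In a legal state every field has absolute value at least $b$. The field is positive exactly for

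(i) the active processors,

(ii) the processors of correct type in an unfinished gate whose arguments are finished, and

(iii) the output processor, if the output gate is finished with value 1.

Updates that follow the sign of the field therefore preserve legality, and the initial state is legal. The probability that some update before time 4 goes against the sign is at most $4Ne^{-b}\le0.01$.

Consider the process in which all updates follow the sign. As long as some gate is unfinished, gates become finished at rate at least $M$. The expected time to finish them all is at most $S/M$, so they are all finished by time 1 with probability at least $0.9$. The output processor is updated between times 1 and 4 with probability greater than $0.95$. The total error is at most $0.16$. □

## 5. CONVERGENCE OF CONVEX MACHINES

The convergence of convex machines follows from known techniques. Its starting point is the following result.

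**Lemma 1** (Guo, Spielman, & Zhang, 2026, Theorem 3)**:** Let $\mu(y)\propto\exp(\frac12y^{\mathsf T}Jy+a\cdot y)$ on $\{-1,1\}^N$, where $J$ is symmetric with zero diagonal and $a$ is arbitrary. Suppose that the matrix with entries $\tanh J_{uv}$ has largest eigenvalue $\lambda<1$. Then for every real function $F$,

$$(1-\lambda)\operatorname{Var}F\le\sum_v\mathbb E\operatorname{Var}(F\mid y_u,\ u\ne v).$$

For a convex machine, putting $y=2s-1$ gives $J_{uv}=-Q_{uv}/4$ off the diagonal. The matrix $(\tanh J_{uv})$ is the sum of $-Q/4$, which is negative semidefinite, and a symmetric matrix whose absolute row sums are at most $\varepsilon$, since $|\tanh t-t|\le|t|^3/3$. Hence $\lambda\le\varepsilon$. With $\alpha=1-\varepsilon\ge 3/4$, it follows that for any functions $a_v$ of one bit,

$$\alpha\operatorname{Var}\sum_va_v(s_v)\le\sum_v\operatorname{Var}a_v(s_v).\tag{2}$$

This holds for all real thresholds and all clampings. In the language of sampling, it is spectral independence in every external field.

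The passage from variance to entropy below is that of Anari, Jain, Koehler, Pham, and Vuong (2022), and the initial state is handled as in Wang (2026). Write $D(\nu\|\pi)$ for relative entropy.

**Lemma 2:** Let $0<\eta<1$. For all thresholds, clampings and initial states, the law of a convex machine at any time $t\ge4\ln(2N/\eta)$ is within $\eta$ of equilibrium in total variation.

**Proof:** Clamping preserves convexity, so assume that all $N$ processors are free. It will first be shown that every distribution $\nu$, with one-processor marginals $\nu_v$, satisfies

$$\alpha\sum_vD(\nu_v\|\pi_v)\le D(\nu\|\pi).\tag{3}$$

For $0\le t\le1$ put $z_v=1-t+t\nu_v/\pi_v$ and $\psi(t)=\ln\mathbb E_\pi\prod_vz_v(s_v)^\alpha$. For $t<1$ let $a_v=(\nu_v/\pi_v-1)/z_v$. Reweighting $\pi$ by $\prod_vz_v^\alpha$ only changes thresholds, so (2) applies to the reweighted distribution. Taking moments in that distribution,

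$$\psi''(t)=\alpha^2\operatorname{Var}\sum_va_v-\alpha\sum_v\mathbb E\,a_v^2\le0.$$

Since $\psi(0)=\psi'(0)=0$, it follows that $\psi(1)\le0$. Now (3) is the inequality $D(\nu\|\pi)\ge\mathbb E_\nu F-\ln\mathbb E_\pi e^F$ for $F=\alpha\sum_v\ln(\nu_v/\pi_v)(s_v)$.

Choose a random set of $j$ processors, and draw the states of the others from $\nu$. Let $d_j$ be the expected relative entropy of the resulting conditional laws of $\nu$ and $\pi$. Thus $d_N=D(\nu\|\pi)$. The chain rule, with (3) applied to the conditional laws, gives $d_j-d_{j-1}\le d_j/(\alpha j)$. Therefore, by (1),

$$Nd_1\ge d_N\prod_{j=2}^N\Big(1-\frac{1/\alpha-1}{j-1}\Big)\ge\Big(1-\frac1{3+\ln N}\Big)d_N.\tag{4}$$

This is approximate tensorization of entropy with constant $1+o(1)$. Updating one random processor lowers the relative entropy by at least $d_1$. Running for time $t$ therefore multiplies it by at most $e^{-2t/3}$.

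By time $\ln(2N/\eta)$ every processor has been updated, except with probability $\eta/2$. Fix a schedule of updates for which this is so. The field at $v$ varies over all states by at most $\sum_{u\ne v}|Q_{uv}|\le N$. Hence, whatever the past, the last update of $v$ gives the value $s_v$ with probability at most $e^N\pi(s_v\mid s_1,\dots,s_{v-1})$. The law reached is thus at most $e^{N^2}\pi$, and its relative entropy is at most $N^2$. After a further time $3\ln(2N/\eta)$, Pinsker's inequality bounds its distance from $\pi$ by $\eta/2$. □

The convex machines below all have the same form. Let $\Phi(\xi,x)$ be a quadratic polynomial that is convex in $\xi\in\mathbf R^p$. Represent each $\xi_i$ by a *population* of $M$ processors, let $\xi_i(s)$ be the fraction of them that are active, and put

$$H(s)=M\,\Phi(\xi(s),x).$$

If the coefficients of $\Phi$ are integer multiples of $1/c$, then $\tau=cM$ makes all weights and thresholds integers. Suppose that the Hessian of $\Phi$ in $\xi$ has entries of absolute value at most $a$, with at most $d$ nonzero entries in each row. The entries of $Q$ are those of the Hessian divided by $M$. Hence $Q$ is positive semidefinite, and

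$$\varepsilon\le(a+da^2)/M,\qquad\Delta\le dM.\tag{5}$$

By symmetry, all processors of population $i$ have the same equilibrium probability $\bar\xi_i$ of being active. These probabilities nearly satisfy the mean-field equations (compare Peterson & Anderson, 1987).

**Lemma 3:** If such a machine satisfies (1), then $|\bar\xi_i-\sigma(-\partial_i\Phi(\bar\xi,x))|\le\sqrt\varepsilon$ for every $i$.

**Proof:** For $v$ in population $i$, $\bar\xi_i=\mathbb E\,\sigma(\varphi_v)$. By (2), $\operatorname{Var}\varphi_v\le\varepsilon/3$. The mean of $\varphi_v$ differs from $-\partial_i\Phi(\bar\xi,x)$ by $Q_{vv}|\bar\xi_i-1/2|\le\varepsilon/2$. Finally, $\sigma$ has slope at most $1/4$. □

## 6. REMOVAL OF ERROR AMPLIFICATION

Networks with convex energy can solve linear programs (Tank & Hopfield, 1986), and linear programs can evaluate circuits (Dobkin, Lipton, & Reiss, 1979). These facts cannot simply be combined. In the usual program an error can double at every gate, whereas thermal noise limits a population of polynomial size to inverse-polynomial accuracy. Programs that tolerate such errors can be obtained from proof systems at quasi-polynomial size (Feige & Kilian, 1997; Kalai, Raz, & Regev, 2016).

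The construction below has polynomial size. It borrows from refereed games the idea of locating the first disagreement between two computations by hashing. It will be used with local distributions in the manner of Sherali and Adams (1990).

Number the nodes of a circuit in topological order. Fix an input $x$, and let $z\in\mathbf F_2^S$ list the correct values of the nodes. For an arbitrary $y\in\mathbf F_2^S$ put $e=y+z$. Thus $e_j$, read as a real number, indicates that node $j$ is *wrong*. Let $f_g(y)$ indicate a *fault* at $g$. For an input this means $y_g\ne x_g$. For a gate it means that $y_g$ is not the result of applying the gate to the values that $y$ gives its arguments. Clearly $e_j\le\sum_gf_g$. What is needed is a version of this inequality that can be verified by looking at few bits at a time.

A *window* is a list of $\mathbf F_2$-linear forms in $y$. For real functions of $y$, write $F\succeq_iG$ if $F-G$ is a sum of nonnegative functions, each determined by the values of at most $i$ windows from a given family. Note that $F\succeq_i0$ and $G\succeq_j0$ imply $FG\succeq_{i+j}0$.

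**Lemma 4:** For every circuit of size $S$ there is a family of $S^{O(1)}$ windows, each with $O(\log S)$ forms and independent of $x$, such that for every input $x$ and every node $j$,

$$5\sum_gf_g\ \succeq_3\ e_j.$$

Here the circuit may first be padded with unused gates to size at most $S^2$.

**Proof:** Let $k=\lceil\sqrt{\log_2S}\rceil$ and $m=\lceil\log_kS\rceil$. Pad the circuit to $k^m$ nodes, and place them in order at the leaves of a complete $k$-ary tree. Let $\mathbf F$ be the field whose order $q$ is the least power of two with $q\ge10mk^2$. Both $m\log q$ and $k\log q$ are $O(\log S)$.

*The windows.* Given $r,\rho\in\mathbf F^m$, label the tree as follows. Leaf $j$ has label $A_j(y)=y_j$. If a vertex $u$ of height $i$ has children $u_0,\dots,u_{k-1}$, put

$$A_u=\sum_{c<k}r_i^{\,c}A_{u_c},\qquad L_{u_c}=\sum_{c'<c}\rho_i^{\,c'}A_{u_{c'}}.$$

Thus $L_v$ is a hash of the left siblings of $v$. Each $A_v$ and $L_v$ consists of $\log_2q$ linear forms in $y$.

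There is one window for each choice of $r$, $\rho$, a leaf $j$ and a height $i\ge1$. It contains

(i) the values of node $j$ and of its arguments,

(ii) $A_v$ and $L_v$ for each non-root vertex $v$ on the path from the root to $j$, and

(iii) the labels $A_v$ of all children of the ancestor of $j$ at height $i$.

The number and length of the windows are as stated. From now on all labels are evaluated at $e$. By linearity, a function of the values of a window at $e$ is also a function of its values at $y$.

*An approximate indicator of the first wrong node.* Fix $r$. Let $[\,\cdot\,]$ denote the indicator of a condition. For a non-root vertex $v$ put

$$\beta_v=[A_v\ne0]\,\Pr_\rho(L_v=0).$$

This is a function of the labels of $v$ and its siblings. Among siblings, those with label zero have $\beta=0$, and the first with a nonzero label has $\beta=1$. Every later one has $\beta\le k/q$, because its $L$ is a nonzero polynomial of degree less than $k$ in one coordinate of $\rho$.

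Let $P_v$ be the product of the $\beta$'s along the path from the root to $v$, with $P_{\rm root}=1$. Different heights use independent coordinates of $\rho$. Therefore

$$P_v=\mathbb E_\rho\,[A_u\ne0\text{ and }L_u=0\text{ for all non-root }u\text{ on the path to }v].\tag{6}$$

For an internal vertex $v$, each indicator in (6) is determined by a window that also contains the labels of the children of $v$. For leaves $g$ put $B_g=\mathbb E_rP_g$. Write $B$, $B_{\le j}$ and $B_{<j}$ for the sums of $B_g$ over all $g$, over $g\le j$ and over $g<j$.

*An upper bound.* The $\beta$'s of the children of $v$ sum to at most $1+k^2/q$. By (6), $(1+k^2/q)P_v\succeq_1\sum_uP_u$, where $u$ ranges over those children. Apply this at every height and average over $r$. Since $(1+k^2/q)^m\le6/5$,

$$\tfrac65\ \succeq_1\ B.\tag{7}$$

*A lower bound.* Let $j=v_0,v_1,\dots,v_m$ be the path from a leaf to the root. Let $I_i$ indicate that $A_{v_0},\dots,A_{v_i}$ are all nonzero, and put $I=I_{m-1}$. Order the vertices of each height from left to right.

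Take a vertex $v\le v_i$ of height $i\ge1$. Suppose that $I=1$ and that one of the indicators in (6) equals 1. Then $v$ has a child $u\le v_{i-1}$ with nonzero label. Indeed, if $v=v_i$ then $v_{i-1}$ is such a child. If $v<v_i$, then $A_v\ne0$ and all children of $v$ lie to the left of $v_{i-1}$. In either case the $\beta$'s of the children $u\le v_{i-1}$ sum to at least 1. Hence

$$I\sum_{u\text{ child of }v,\ u\le v_{i-1}}P_u\ \succeq_2\ IP_v,$$

where one window serves for $v$ and one for $I$. Summing over $v$ and passing through all heights gives

$$\sum_{g\le j}P_g\ \succeq_2\ I\sum_{g\le j}P_g\ \succeq_2\ I.$$

Now fix $r_1,\dots,r_{i-1}$. If $A_{v_{i-1}}\ne0$, then $A_{v_i}$ is a nonzero polynomial in $r_i$ of degree less than $k$. Thus $\mathbb E_{r_i}I_i-(1-k/q)I_{i-1}$ is nonnegative. It is determined by $A_{v_0},\dots,A_{v_{i-1}}$ and the labels of the children of $v_i$, which lie in one window. Since $I_0=e_j$ and $(1-k/q)^m\ge4/5$, it follows that

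$$B_{\le j}\ \succeq_2\ \tfrac45e_j.\tag{8}$$

*Comparison of two copies.* Let $g$ be a gate with arguments $i,j<g$. Put $\theta=e_i$ and $\theta'=(1-e_i)e_j$. The product of $B_g$ with any nonnegative function of $y_g,y_i,y_j$ is $\succeq_10$. Multiply (8) for $i$ by $B_g\theta$, and (8) for $j$ by $B_g\theta'$. This gives

$$B_gB_{<g}\ \succeq_3\ B_g(\theta+\theta')B_{<g}\ \succeq_3\ \tfrac45B_g(\theta+\theta').$$

By (6), $B_g$ is an average of indicators that vanish unless $g$ is wrong. A wrong gate has a fault or a wrong argument. Therefore $B_g(\theta+\theta')\succeq_1B_g-f_g$, and so

$$B_gB_{<g}\ \succeq_3\ \tfrac45(B_g-f_g).\tag{9}$$

If $g$ is an input then $f_g=e_g\succeq_1B_g$, and (9) holds again. Multiplying (7) by $B$ and summing (9) over $g$,

$$\tfrac65B\ \succeq_3\ B^2\ \succeq_3\ 2\sum_gB_gB_{<g}\ \succeq_3\ \tfrac85\Big(B-\sum_gf_g\Big).$$

Hence $4\sum_gf_g\succeq_3B$. By (8), $B\succeq_2\frac45e_j$, and the lemma follows. □

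The last display expresses a simple fact. Of two independent searches for the first wrong node, the second cannot usually find an earlier node than the first. For this reason the hashing need only succeed with constant probability, however deep the circuit is.

## 7. CONVEX MACHINES FOR ARBITRARY CIRCUITS

**Theorem 2:** The function computed by a circuit of size $S$ is computed at equilibrium by a convex machine of size $S^{O(1)}$. The machine and its matrix $Q$ can be constructed from the circuit in logarithmic space.

**Proof:** Pad the circuit as in Lemma 4, and let $S$ now denote the padded size. Let $U$ range over the spaces of linear forms spanned by at most three windows. There are polynomially many such spaces, each with polynomially many elements.

Introduce an unknown $\xi_\ell\in[0,1]$ for each nonzero form $\ell$ that lies in some $U$, and put $\xi_0=0$. The characters $(-1)^{\ell(y)}$ are linearly independent, so a linear functional $\tilde{\mathbb E}$ is defined on their span by

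$$\tilde{\mathbb E}\,(-1)^{\ell(y)}=1-2\xi_\ell.$$

Its domain contains every function determined by three windows. For each $U$ and each linear map $a:U\to\mathbf F_2$, let

$$\chi_{U,a}(y)=\frac1{|U|}\sum_{\ell\in U}(-1)^{a(\ell)+\ell(y)}.$$

This indicates that $\ell(y)=a(\ell)$ for all $\ell\in U$. Introduce a further unknown $\xi_{U,a}\in[0,1]$ for each such pair. Impose the equations

$$\begin{aligned}
|U|\,\tilde{\mathbb E}\chi_{U,a}&=|U|\,\xi_{U,a}&&\text{for all }U,a,\\
8\,\tilde{\mathbb E}f_g&=0&&\text{for each gate }g,\\
\xi_{y_i}&=x_i&&\text{for each input }i.
\end{aligned}$$

They form a system $\mathcal A\xi=b(x)$ of polynomial size, with polynomially bounded integer coefficients and with $b$ affine in $x$. For every $x$ it has a solution in zeros and ones, namely $\xi_\ell=\ell(z)$ and $\xi_{U,a}=\chi_{U,a}(z)$.

Put $\eta=1/(40S)$. Suppose that a point $\xi$ of the unit cube satisfies every equation to within $\eta$. Let $\mathbb E_0$ denote expectation over a uniformly random $y$. Then $\tilde{\mathbb E}\chi_{U,a}\ge-\eta/|U|$ and $\mathbb E_0\chi_{U,a}=1/|U|$. So the functional $\tilde{\mathbb E}+\eta\mathbb E_0$ is nonnegative on every nonnegative function of three windows. Also $\tilde{\mathbb E}f_g\le\eta$ for all nodes $g$. Applying the functional to Lemma 4, with $j$ the output gate,

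$$|\xi_{y_j}-z_j|=\tilde{\mathbb E}e_j\le5\sum_g(\tilde{\mathbb E}f_g+\eta)\le10S\eta=\tfrac14.\tag{10}$$

Let $p$ be the number of unknowns, let $K=2p/\eta^2$, and form the population machine of Section 5 for

$$\Phi(\xi,x)=\tfrac K2\,\|\mathcal A\xi-b(x)\|_2^2.$$

Its Hessian has polynomially bounded entries and does not depend on $M$. By (5), a polynomially large $M$ makes the machine convex.

Some state has energy zero, so $\sum_se^{-H(s)}\ge1$. The mean energy at equilibrium equals the entropy of $\pi$ minus the logarithm of this sum. It is therefore at most $pM\ln2$. By convexity $\Phi(\bar\xi,x)\le p$, and so $\bar\xi$ satisfies every equation to within $\eta$. Choose as the output any processor in the population of $\xi_{y_j}$. By (10) it is correct with probability at least $3/4$.

Every window, form and map $a$ has a name of $O(\log S)$ bits. The coefficients of a form can be computed from its name in logarithmic space. Equalities and linear dependencies among the forms of three windows can be found by exhaustive search in the same space, as can equalities between forms from different triples. This gives the last assertion. □

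## 8. REDUCTION OF FAN-IN

The fan-in in Theorem 2 is polynomial in $S$. To reduce it, errors must be controlled locally, since a bound on the total energy is too weak. This will be done by having the machine evaluate a game against chance, using the standard linear program for a Markov decision process.

A *game* has a finite acyclic set of *positions*. A terminal position is labelled by an equation $\ell(x)=t$, where $\ell$ is a linear form with integer coefficients and $t$ is an integer. Its value is 1 if the equation holds and 0 otherwise. Every other position has its own nonempty set of *moves*, and each move $a$ has a set $\Gamma(a)$ of successors. The value $V(u)$ of such a position is the maximum, over its moves $a$, of the average value on $\Gamma(a)$.

Given numbers $\lambda_a$, let ${\rm out}(u)$ be their sum over the moves of $u$, and let ${\rm in}(u)=\sum_{a:\,u\in\Gamma(a)}\lambda_a/|\Gamma(a)|$. For a positive integer $W$, the game has *width* at most $W$ if:

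1. Every play has at most $W$ moves.
2. Each position has at most $W$ moves, and is a successor under at most $W$ moves. Each $|\Gamma(a)|$ is either 1 or a fixed integer $q\le W$.
3. Whenever nonnegative numbers $\lambda_a$ satisfy ${\rm out}(u)\le{\rm in}(u)+1$ at all nonterminal positions, each $\lambda_a$ is at most $W$.

**Lemma 5:** Let $u_0$ be a nonterminal position in a game with width at most $W$ and with $R$ positions. There is a convex machine of fan-in $(2W\log_2 R)^{O(1)}$ whose output, for every $x$, is active at equilibrium with probability within $1/50$ of $1/8+3V(u_0)/4$. Its size is polynomial in $W$, $R$, $n$ and the largest absolute value of an integer in a terminal equation.

**Proof:** Put $V'=1/8+3V/4$ and

$$\eta=\frac1{1000W},\quad b=\Big\lceil\ln\frac1\eta\Big\rceil,\quad G=(W+1)b,\quad K=\frac{2GW}\eta,\quad K'=4KW+b.$$

Note that $\sigma(-b)\le\eta$. Take a population $X_u$ for each nonterminal position and a population $Y_a$ for each move. For each terminal position take two populations $X_u^+$ and $X_u^-$, and let $X_u$ abbreviate $1/8+3(X_u^+-X_u^-)/4$. For a move $a$ of $u$ put

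$$r_a=3Y_a+\frac1{|\Gamma(a)|}\sum_{u'\in\Gamma(a)}X_{u'}-X_u.$$

For a terminal position with equation $\ell(x)=t$, write $d_u=\ell(x)-t$. Let

$$\Phi=\frac K2\sum_ar_a^2+G\sum_{u\text{ nonterminal}}X_u-K'\sum_{u\text{ terminal}}\big((2d_u+1)X_u^++(2d_u-1)X_u^-\big).$$

The entries of the Hessian, and the number of nonzero entries in each row, are polynomially bounded in $W$. By (5), some $M$ polynomial in $W$ and $\log R$ gives both (1) and $\sqrt\varepsilon\le\eta$. The bounds on fan-in and size follow.

From now on let each variable stand for its equilibrium mean, and put $\lambda_a=Kr_a$. For moves $a$ and nonterminal positions $u$, Lemma 3 gives

$$|Y_a-\sigma(-3\lambda_a)|\le\eta,\qquad|X_u-\sigma({\rm out}(u)-{\rm in}(u)-G)|\le\eta.\tag{11}$$

*Terminal positions.* Since $|r_a|\le4$, the first sum in $\Phi$ contributes at most $4KW$ in absolute value to the derivative with respect to $X_u^\pm$. By Lemma 3, $X_u^+$ is within $2\eta$ of $[d_u\ge0]$, and $X_u^-$ is within $2\eta$ of $[d_u\ge1]$. Hence $|X_u-V'(u)|\le3\eta$. In particular $X_u\ge0$.

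*Every $\lambda_a$ is positive.* Otherwise (11) would give $Y_a\ge1/2-\eta$. Then $r_a\ge3Y_a-1>0$, a contradiction.

*Upper bound.* Suppose that $u$ is nonterminal and $X_u>1/8$. By (11), ${\rm out}(u)>G-b=Wb$. So some move $a$ of $u$ has $\lambda_a\ge b$, and hence $Y_a\le2\eta$. Since $r_a>0$, the number $X_u$ exceeds the average of $X$ on $\Gamma(a)$ by at most $6\eta$. If instead $X_u\le1/8$, then $X_u\le V'(u)$. Induction from the terminal positions gives, for all $u$,

$$X_u\le V'(u)+6\eta(W+1)\le V'(u)+0.012.$$

*Lower bound.* The upper bound shows that $X_u<1-2\eta$. By (11), ${\rm out}(u)\le{\rm in}(u)+G+b\le{\rm in}(u)+2G$ at each nonterminal position. The third condition on width, applied to the numbers $\lambda_a/(2G)$, gives $\lambda_a\le2GW$. That is, $r_a\le\eta$. So for every move $a$ of $u$, the number $X_u$ is at least the average of $X$ on $\Gamma(a)$ minus $\eta$. Induction gives $X_u\ge V'(u)-(W+3)\eta\ge V'(u)-0.004$.

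Any processor of the population $X_{u_0}$ serves as the output. □

A suitable game is supplied by the sum-check method of Lund, Fortnow, Karloff, and Nisan (1992). It was applied to verifiers with little memory by Fortnow and Lund (1993), and to layered circuits by Goldwasser, Kalai, and Rothblum (2015). The details are given because the width must be checked.

**Theorem 3:** The function computed by a circuit of size $S$ and depth $D$ is computed at equilibrium by a convex machine of fan-in $(D\log S)^{O(1)}$ and size $S^{O(\log(D\log S))}$.

**Proof:** Insert copying gates so that the circuit has layers $0,\dots,D$ of at most $S$ nodes, each layer reading only the previous one. Name the nodes of each layer by strings in $\{0,1\}^m$, where $m=\lceil\log_2S\rceil$. Put $L=(3m+2)D$, and let $\mathbf F$ be a field of prime order $q$ with $16L\le q\le32L$.

For $g\in\{0,1\}^m$, let $\delta_g$ be the multilinear polynomial that indicates $g$ on $\{0,1\}^m$. Let $C_l(w)=\sum_gz_g\delta_g(w)$, where $g$ ranges over layer $l$ and $z_g$ is its correct value. If gate $g$ has arguments $g',g''$ and computes the multilinear polynomial $\gamma_g$, then

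$$C_l(w)=\sum_{u,v\in\{0,1\}^m}\Psi_l(w,u,v),$$

where

$$\Psi_l(w,u,v)=\sum_g\delta_g(w)\,\delta_{g'}(u)\,\delta_{g''}(v)\,\gamma_g\big(C_{l-1}(u),C_{l-1}(v)\big).$$

Define maps $F_0,\dots,F_L:\mathbf F^{3m}\to\mathbf F^2$ of the point $r=(w,u,v)$ as follows, identifying a scalar with a pair of equal scalars. For each of $l=D,D-1,\dots,1$ in turn, list

(i) the sums of $\Psi_l$ over Boolean values of the last $2m,2m-1,\dots,0$ coordinates of $(u,v)$, and then

(ii) the pairs $\big(C_{l-1}(u),\,C_{l-1}(u_1,\dots,u_i,v_{i+1},\dots,v_m)\big)$ for $i=0,\dots,m$.

End the list with $F_L=C_0(w)$. Note that $F_0=C_D(w)$. All these maps have degree at most 2 in each variable.

For each $j<L$ there are a permutation $\kappa_j$ of the coordinates and a coordinate direction with the following property. A rule that does not involve $x$ determines $F_j(r)$ from $r$ and the restriction of $F_{j+1}$ to the line through $\kappa_j(r)$ in that direction. To see this, consider the four kinds of step.

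- Within (i), the rule adds the values at 0 and 1.
- From (i) to (ii), it uses the formula for $\Psi_l$.
- From pair $i-1$ to pair $i$ in (ii), it takes the line in the direction of $u_i$, and reads the first component at $u_i$ and the second at $v_i$.
- After (ii), it exchanges the blocks $w$ and $u$ and copies the value. This is the only step in which $\kappa_j$ is not the identity.

The game has positions $(j,r,c)$ with $c\in\mathbf F^2$. Call such a position *true* if $F_j(r)=c$. For $j<L$, a move is a pair $p$ of univariate polynomials of degree at most 2 from which the rule would give $c$. Its successors are the $q$ positions $(j+1,r_t,p(t))$, where $r_t$ is the point of the line whose varying coordinate is $t$. Each of these positions with $j<L$ also has a move to its own terminal position labelled $0=1$.

The value $F_L(r)$ is the residue modulo $q$ of a linear form $\ell_r(x)$ with coefficients in $\{0,\dots,q-1\}$. From $(L,r,c)$ the player chooses the $\lceil\log_2(nq)\rceil$ binary digits of an integer $t$, one move at a time, in a binary tree attached to that position alone. The leaf is labelled $\ell_r(x)=t$ if $c=(t,t)$ modulo $q$, and $0=1$ otherwise. Thus $(L,r,c)$ has value 1 if it is true and 0 if it is false.

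At a true position with $j<L$, the actual restriction of $F_{j+1}$ is a move, and all its successors are true. At a false position every move $p$ differs from the actual restriction, so at most two of its $q$ successors are true. True positions therefore have value 1, and false positions have value at most $2L/q\le1/8$. Let $u_0$ be a position $(0,r,(1,1))$ in which $w$ names the output gate. It is true exactly when the circuit accepts.

The first two conditions on width hold with $W=q^8$. For the third, let $O_j(r)=\sum_c{\rm out}(j,r,c)$. Then $O_0(r)\le q^2$. A point $r'$ at stage $j+1$ is reached from only $q$ points at stage $j$, and receives at most a fraction $1/q$ of the outflow of each. Hence

$$O_{j+1}(r')\le q^2+\max_rO_j(r),$$

and all these sums are at most $(L+1)q^2$. Within a binary tree the outflow grows by at most 1 at each level. So the width is at most $q^8$.

The game has $nq^{3m+O(1)}$ positions, and $q=O(D\log S)$. Lemma 5 gives a machine with the stated fan-in and size. Its output is active with probability at least $7/8-1/50$ if the circuit accepts, and at most $7/32+1/50<1/4$ if it rejects. □

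## 9. UNCLOCKED MACHINES AND THRESHOLD CIRCUITS

The simulation in the other direction combines a standard bound on chains of updates (see Feng, Hayes, & Yin, 2021) with the sampling argument of Adleman (1978), as used by Parberry and Schnitger (1989).

**Lemma 6:** A function computed in time $T\ge1$ by an unclocked machine of size $Z$ and fan-in at most $\Delta$, where $\Delta\ge1$, has a threshold circuit of size $(ZT)^{O(1)}$ and depth $O(\Delta T+\log Z)$.

**Proof:** Fix the times of the updates, and for each update fix a uniform random number to be compared with $\sigma(\varphi_v)$. Each update is then a threshold gate, which reads the inputs and the latest earlier updates of its neighbors. The depth of this circuit is the length of the longest time-ordered chain of updates at successively adjacent processors.

The expected number of such chains of length $d$ is at most $N(\Delta T)^d/d!$. This is less than $0.01$ for some $d=O(\Delta T+\log Z)$. With probability at least $0.99$ there are at most $100NT$ updates. Replace the circuit by a constant if it is too deep or too large. The resulting random circuit is correct on each input with probability at least $0.64$. The majority of $O(n)$ independent copies errs on each input with probability less than $2^{-n}$. Some choice of copies is therefore correct on all inputs. □

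By Lemma 2, a convex machine that computes a function at equilibrium also computes it in time $4\ln(24N)$. The threshold gates above can be replaced by two-input gates, at the cost of a polynomial in size and a logarithmic factor in depth. Theorems 1, 2 and 3 now give the following characterizations.

**Corollary 1:** The following conditions on a language are equivalent.

(i) It belongs to P/poly.

(ii) It is recognized in constant time by unclocked machines of polynomial size.

(iii) It is recognized at equilibrium by convex machines of polynomial size.

(iv) It is recognized in polynomial time by unclocked machines of polynomial size.

**Corollary 2:** Let $d(n)\ge\log n$. A language has circuits of quasi-polynomial size and depth $d(n)^{O(1)}$ if and only if it is recognized at equilibrium by convex machines of quasi-polynomial size and fan-in $d(n)^{O(1)}$.

In contrast, clocked machines of polynomial size that run in constant or logarithmic time have threshold circuits of constant or logarithmic depth. That simulation cannot be extended to unclocked machines, even convex ones and even with a polylogarithmic loss in depth, unless P/poly = NC/poly. The uniform version of this statement concerns sampling.

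**Corollary 3:** Given a convex machine with its matrix $Q$ and an input, it is P-hard under logarithmic-space reductions to distinguish whether the output is active at equilibrium with probability at least $3/4$ or at most $1/4$. Suppose that a randomized parallel algorithm, with polynomially many processors and polylogarithmic time, samples the equilibrium of every convex machine to within $1/12$ in total variation. Then every language in P has a bounded-error parallel algorithm with such resources.

**Proof:** Theorem 2 reduces the circuit value problem to the first problem. The output bit of an approximate sample gives the value of the circuit with probability at least $2/3$. □

## 10. CONCLUSION

The time that an unclocked Boltzmann machine takes to settle places no useful bound on the depth of the function it computes, unless every polynomial-size circuit can be made shallow. This remains so without annealing, without a special initial state, and with an energy that is convex. The size of a convex machine corresponds to circuit size. At quasi-polynomial size, its fan-in corresponds to circuit depth.

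The assumptions and limits of these results are collected below.

1. *Instantaneous signals.* A change of state is seen at once by all neighbors, as in the standard continuous-time model. The constructions exploit this. They show what a simulator of that model must pay, and do not promise a similar speed from hardware with transmission delays.
2. *Unbounded fan-in.* By Lemma 6, a machine of bounded fan-in gains little from losing its clock. Connections from the clamped inputs are not restricted in Theorem 3.
3. *Size.* The polynomial in Theorem 2 has large degree. For circuits of polynomial size and polylogarithmic depth, Theorem 3 gives size $n^{O(\log\log n)}$. Whether convex machines can attain polynomial size and polylogarithmic fan-in together for all such circuits is not settled here.
4. *Conditional lower bounds.* The simulations and characterizations are unconditional. The impossibility of shallow simulation assumes P/poly $\ne$ NC/poly, or its uniform randomized analogue in the case of sampling.
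5. *Non-uniformity.* The machines are constructed explicitly. The circuits of Lemma 6 are obtained by a counting argument.
6. *Fixed weights.* Lemma 2 applies to every clamping, and so to both phases of the Boltzmann learning procedure at the weights constructed. It is not claimed that learning would find these weights or preserve convexity.

## REFERENCES

Ackley, D. H., Hinton, G. E., & Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines. *Cognitive Science*, **9**, 147–169.

Adleman, L. (1978). Two theorems on random polynomial time. In *Proceedings of the 19th IEEE Symposium on Foundations of Computer Science* (pp. 75–83).

Anari, N., Das, A., & Haqi, A. (2026). *Parallel sampling from the Ising p-spin model*. arXiv:2607.12348.

Anari, N., Jain, V., Koehler, F., Pham, H. T., & Vuong, T.-D. (2022). Entropic independence: Optimal mixing of down-up random walks. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

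Chen, X., Liu, H., Yin, Y., & Zhang, X. (2025). *Efficient parallel Ising samplers via localization schemes*. arXiv:2505.05185.

Dobkin, D., Lipton, R. J., & Reiss, S. (1979). Linear programming is log-space hard for P. *Information Processing Letters*, **8**, 96–97.

Feige, U., & Kilian, J. (1997). Making games short. In *Proceedings of the 29th ACM Symposium on Theory of Computing*.

Feng, W., Hayes, T. P., & Yin, Y. (2021). Distributed Metropolis sampler with optimal parallelism. In *Proceedings of the 32nd ACM-SIAM Symposium on Discrete Algorithms*.

Fortnow, L., & Lund, C. (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, **113**, 55–73.

Goldwasser, S., Kalai, Y. T., & Rothblum, G. N. (2015). Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, **62**(4), Article 27.

Guo, H., Spielman, D. A., & Zhang, X. (2026). *Subgaussian vector balancing by an Ising model*. arXiv:2610.18639.

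Kalai, Y. T., Raz, R., & Regev, O. (2016). On the space complexity of linear programming with preprocessing. In *Proceedings of the 7th Conference on Innovations in Theoretical Computer Science*.

Lee, H. (2023). *Parallelising Glauber dynamics*. arXiv:2307.07131.

Liu, H., & Yin, Y. (2022). Simple parallel algorithms for single-site dynamics. In *Proceedings of the 54th ACM Symposium on Theory of Computing*. arXiv:2111.04044.

Lund, C., Fortnow, L., Karloff, H., & Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, **39**, 859–868.

Machta, J., & Greenlaw, R. (1996). The computational complexity of generating random fractals. *Journal of Statistical Physics*, **82**, 1299–1326.

Moore, C. (1997). Majority-vote cellular automata, Ising dynamics, and P-completeness. *Journal of Statistical Physics*, **88**, 795–805.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, **8**, 403–415.

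Orponen, P. (1997). Computing with truly asynchronous threshold logic networks. *Theoretical Computer Science*, **174**, 123–136.

Parberry, I., & Schnitger, G. (1989). Relating Boltzmann machines to conventional models of computation. *Neural Networks*, **2**, 59–67.

Peterson, C., & Anderson, J. R. (1987). A mean field theory learning algorithm for neural networks. *Complex Systems*, **1**, 995–1019.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, **3**, 411–430.

Tank, D. W., & Hopfield, J. J. (1986). Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, **33**, 533–541.

Wang, S. (2026). *Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2*. arXiv:2608.22159.
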